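# A Short Convergence Proof for Gradient Descent with Nonconvex Proximal Average

Claude

*Autonomous unpublished manuscript*

## Abstract

The GD-PAN algorithm of Zhong and Kwok handles a nonconvex composite regularizer by averaging the proximal steps of its components. Existing analyses first construct a surrogate regularizer whose proximal step is this average, and then study proximal gradient descent on the surrogate. In this paper, we show that this construction is not needed. Before they are averaged, the individual proximal points perform a concave-convex step on an explicit function. This gives a single inequality, from which the convergence theorem follows by one substitution and one limit. The proof uses no Moreau envelopes, conjugates, subdifferential calculus or limits of subgradients. It allows arbitrary tie-breaking, applies to every cluster point, and yields a stronger form of criticality.

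## Introduction

Many sparse learning models are trained by solving

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)\equiv \ell(\mathbf x)+\sum_{k=1}^K w_k r_k(\mathbf x), \tag{1}$$

where $\ell$ is a smooth loss and the $r_k$ are nonconvex penalties. Often each $r_k$ has an easy proximal step while their weighted sum does not. For convex penalties, Yu (2013) proposed averaging the individual steps, and justified this by the proximal average (Bauschke et al. 2008). Zhong and Kwok (2014) carried the method over to nonconvex penalties under the name GD-PAN. Their main result (their Theorem 1) states that the differences of successive iterates tend to zero, and that the limit is a critical point of a surrogate problem.

However, the known routes to such a result are indirect. Zhong and Kwok define the surrogate regularizer by an inner minimization, identify its proximal map, bound its approximation error, and then establish descent. Yu et al. (2015) develop a nonconvex proximal average through Moreau envelopes, and then appeal to the convergence theory of proximal gradient methods. In both cases, the function being analyzed is known only implicitly.

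In this paper, we follow the $K$ proximal points themselves. They decrease an explicit function, which is the very function whose criticality the theorem asserts. The resulting proof uses only Taylor's inequality, compactness, and the existence of subgradients of a finite convex function.

## Problem Formulation

We adopt the assumptions of Zhong and Kwok (2014).

**(A1)** $\ell$ has an $L_\ell$-Lipschitz gradient. It may be nonconvex.

**(A2)** The weights are nonnegative and sum to one. Each $r_k$ is $L_k$-Lipschitz, and $r_k=g_k-h_k$ for convex functions $g_k,h_k:\mathbb R^d\to\mathbb R$.

**(A3)** $f(\mathbf x)\to\infty$ as $\|\mathbf x\|\to\infty$.

In their notation, the two convex parts in **A2** are $g_k=\Omega_1\circ\omega_k$ and $h_k=\Omega_2\circ\omega_k$, and **A3** is written as "$f(\mathbf x)=\infty$ iff $\|\mathbf x\|=\infty$". Terms of weight zero play no role, so we take all $w_k>0$.

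Fix $0<\eta<1/L_\ell$, and let $\mathcal L=1/\eta-L_\ell>0$. From any $\mathbf x^{(0)}$, GD-PAN computes

$$
\begin{aligned}
\mathbf u^{(t)}&=\mathbf x^{(t)}-\eta\nabla\ell(\mathbf x^{(t)}),\\
\mathbf x_k^{(t+1)}&\in\arg\min_{\mathbf y}\ \frac1{2\eta}\|\mathbf y-\mathbf u^{(t)}\|^2+r_k(\mathbf y),\\
\mathbf x^{(t+1)}&=\sum_k w_k\mathbf x_k^{(t+1)}.
\end{aligned}\tag{2}
$$

The minimizers exist because $r_k$ is Lipschitz, and any of them may be chosen.

### The Surrogate Problem

For a tuple $X=(\mathbf x_1,\dots,\mathbf x_K)$, write $\bar X=\sum_k w_k\mathbf x_k$ for its mean. The two functions in equation (14) of Zhong and Kwok (2014) are

$$
f_1(X)=\ell(\bar X)+\sum_k w_k\left[\frac{\|\mathbf x_k\|^2}{2\eta}+g_k(\mathbf x_k)\right],\qquad
f_2(X)=\frac{\|\bar X\|^2}{2\eta}+\sum_k w_kh_k(\mathbf x_k).
$$

They are written there in the coordinates $(\mathbf x,\mathbf x_1,\dots,\mathbf x_{K-1})$ with $\mathbf x=\bar X$, which is an invertible linear change of variables. We take subgradients and inner products of tuples in those coordinates. The symbol $\partial$ refers to all the variables, and $\partial_{\mathbf x}$ to the first block alone.

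Let $F=f_1-f_2$. The surrogate objective is

$$\hat f(\mathbf x)=\min\{F(X):\bar X=\mathbf x\}, \tag{3}$$

and a minimizer in (3) is called a *solution at* $\mathbf x$. We need (3) only to state the theorem.

Clearly, $f_2$ is convex. So is $f_1$, because $\ell+\frac1{2\eta}\|\cdot\|^2$ is convex by **A1** and

$$\sum_k w_k\|\mathbf x_k\|^2=\|\bar X\|^2+\sum_k w_k\|\mathbf x_k-\bar X\|^2. \tag{4}$$

## Proposed Proof

Let $X^{(t)}=(\mathbf x_1^{(t)},\dots,\mathbf x_K^{(t)})$, with $X^{(0)}=(\mathbf x^{(0)},\dots,\mathbf x^{(0)})$. The mean of $X^{(t)}$ is $\mathbf x^{(t)}$. The key observation is that the function $\varphi=\frac1{2\eta}\|\cdot\|^2-\ell$ describes both the coupling in $F$ and the gradient step:

$$
F(X)=\sum_k w_k\left[\frac{\|\mathbf x_k\|^2}{2\eta}+r_k(\mathbf x_k)\right]-\varphi(\bar X),\qquad
\mathbf u^{(t)}=\eta\nabla\varphi(\mathbf x^{(t)}). \tag{5}
$$

Thus, linearizing $\varphi$ splits $F$ into the $K$ problems in (2). Denote the linearization error by $D(\mathbf y,\mathbf x)=\varphi(\mathbf y)-\varphi(\mathbf x)-\langle\nabla\varphi(\mathbf x),\mathbf y-\mathbf x\rangle$. By **A1**, the corresponding error for $\ell$ is at most $\frac{L_\ell}2\|\mathbf y-\mathbf x\|^2$ in absolute value. Hence,

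$$\frac{\mathcal L}2\|\mathbf y-\mathbf x\|^2\le D(\mathbf y,\mathbf x)\le\frac1\eta\|\mathbf y-\mathbf x\|^2. \tag{6}$$

The following Proposition is all that we need to know about the algorithm.

**Proposition 1** *For every $t\ge0$ and every tuple $Y$,*

$$F(X^{(t+1)})+\frac{\mathcal L}2\|\mathbf x^{(t+1)}-\mathbf x^{(t)}\|^2\le F(Y)+\frac1\eta\|\bar Y-\mathbf x^{(t)}\|^2. \tag{7}$$

*Proof.* Let $Y=(\mathbf y_1,\dots,\mathbf y_K)$. By (5), up to a term that does not depend on $Y$, the quantity $F(Y)+D(\bar Y,\mathbf x^{(t)})$ equals

$$\sum_k w_k\left[\frac{\|\mathbf y_k-\mathbf u^{(t)}\|^2}{2\eta}+r_k(\mathbf y_k)\right].$$

By (2), it is minimized at $X^{(t+1)}$. Thus $F(X^{(t+1)})+D(\mathbf x^{(t+1)},\mathbf x^{(t)})\le F(Y)+D(\bar Y,\mathbf x^{(t)})$. Now apply (6) on both sides. ∎

Next, we check that $F$ inherits the growth of $f$.

**Proposition 2** *$F$ has compact sublevel sets, and is bounded below.*

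*Proof.* Let $e_k=\|\mathbf x_k-\bar X\|$. By (4) and the Lipschitz continuity of $r_k$,

$$F(X)\ge f(\bar X)+\sum_k w_k\left[\frac{e_k^2}{2\eta}-L_ke_k\right].$$

Each of the $K+1$ terms on the right is bounded below, and tends to infinity with $\|\bar X\|$ or $e_k$, respectively. So $F$ is bounded below, and an upper bound on $F(X)$ bounds $\bar X$ and every $e_k$. The sublevel sets are closed because $F$ is continuous. ∎

We can now prove the theorem of Zhong and Kwok, in a slightly stronger form.

**Definition 1 (Toland 1979)** *A point $X$ is critical for $f_1-f_2$ if $\mathbf 0\in\partial f_1(X)-\partial f_2(X)$.*

**Theorem 1** *Assume **A1**–**A3** and $0<\eta<1/L_\ell$. The iterates of GD-PAN are bounded, and $\|\mathbf x^{(t+1)}-\mathbf x^{(t)}\|\to0$. Let $\mathbf x^*$ be their limit or, more generally, any cluster point. Then solutions at $\mathbf x^*$ exist, and every such solution $X^*$ satisfies*

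$$\emptyset\ne\partial f_2(X^*)\subseteq\partial f_1(X^*). \tag{8}$$

*In particular, $X^*$ is critical, and $\mathbf 0\in\partial_{\mathbf x}f_1(X^*)-\partial_{\mathbf x}f_2(X^*)$.*

*Proof.* Put $Y=X^{(t)}$ in (7). The last term vanishes, and so

$$\frac{\mathcal L}2\|\mathbf x^{(t+1)}-\mathbf x^{(t)}\|^2\le F(X^{(t)})-F(X^{(t+1)}).$$

By Proposition 2, the tuples $X^{(t)}$ are bounded, and $F(X^{(t)})$ decreases to a finite limit $F_\infty$. Hence, the iterates are bounded and $\|\mathbf x^{(t+1)}-\mathbf x^{(t)}\|\to0$.

Now fix $Y$ in (7), and let $t\to\infty$ along a subsequence on which $\mathbf x^{(t)}\to\mathbf x^*$ and $X^{(t)}$ converges. We obtain

$$F_\infty\le F(Y)+\frac1\eta\|\bar Y-\mathbf x^*\|^2\quad\text{for all }Y. \tag{9}$$

Thus $F\ge F_\infty$ on the tuples with mean $\mathbf x^*$, and the limit of the subsequence attains this value. So solutions at $\mathbf x^*$ exist, and each solution $X^*$ has $F(X^*)=F_\infty$.

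Finally, $\partial f_2(X^*)$ is nonempty because $f_2$ is finite and convex. Take any $V$ in it, any tuple $Z$, and $0<\tau\le1$. By the convexity of $f_1$, and then (9) with $Y=X^*+\tau Z$,

$$
\begin{aligned}
f_1(X^*+Z)-f_1(X^*)&\ge\frac{f_1(X^*+\tau Z)-f_1(X^*)}\tau\\
&\ge\frac{f_2(X^*+\tau Z)-f_2(X^*)}\tau-\frac\tau\eta\|\bar Z\|^2
\ \ge\ \langle V,Z\rangle-\frac\tau\eta\|\bar Z\|^2.
\end{aligned}
$$

Letting $\tau\to0$ gives $V\in\partial f_1(X^*)$, which proves (8). The first block of $V$ then lies in both $\partial_{\mathbf x}f_1(X^*)$ and $\partial_{\mathbf x}f_2(X^*)$. ∎

The original statement asks for one common subgradient in the variable $\mathbf x$. Inclusion (8), known as directional stationarity, concerns every subgradient of $f_2$ and all the variables. Moreover, minimizing (9) over the tuples with mean $\mathbf x$ gives $\hat f(\mathbf x^*)\le\hat f(\mathbf x)+\frac1\eta\|\mathbf x-\mathbf x^*\|^2$. So $\mathbf 0$ is also a Fréchet subgradient of $\hat f$ itself at $\mathbf x^*$.

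The convexity of $g_k$ and $h_k$ is used only in the last paragraph of the proof. If they are merely locally Lipschitz, (9) still shows that $X^*$ minimizes $F$ plus a quadratic whose gradient vanishes at $X^*$. The last assertion of Theorem 1 then holds for Clarke's generalized gradient, by Fermat's rule and the inclusion $\partial(p\pm q)\subseteq\partial p\pm\partial q$ (Clarke 1983, Section 2.3).

### Discussion

The algorithm, the functions $f_1,f_2$ and the criticality statement are due to Zhong and Kwok (2014). Their conference paper does not print proofs, so we compare with the sequence of results given there. It identifies the envelope and proximal map of the surrogate regularizer $\hat r=\hat f-\ell$, bounds the distance from $\hat r$ to the original regularizer, and shows that $\hat f$ decreases. After that, one must still pass to the limit in an optimality condition, and relate it to the minimizers in (3). We retain two elementary ingredients: the separability behind their formula for $\hat r$, and the Lipschitz estimate behind their approximation bound (see also Yu 2013). No property of $\hat r$ has to be established. Descent, optimality in (3) and criticality are all read off from (7).

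The closest later analysis is that of Yu et al. (2015). It constructs a proximal average from Moreau envelopes, and uses Kurdyka–Łojasiewicz theory. Under an additional definability assumption, this also gives convergence of the whole sequence. Chen, Wang, and Planiden (2019) study the envelope construction for prox-bounded functions, using proximal hulls and conjugates. Alternatively, one could quote a general theorem on cluster points of proximal gradient descent, such as that of Li and Pong (2015). Besides the proof of that theorem, this requires the proximal map, lower semicontinuity and growth of the surrogate, and a transfer of stationarity from $\hat f$ to $f_1-f_2$.

The techniques that we use are classical. By (5), GD-PAN is the concave-convex procedure (Yuille and Rangarajan 2003) applied to $F$, except that the part left intact is separable rather than convex. Writing such a step with a Bregman distance $D$ is standard (She, Wang, and Jin 2021). For the square loss, $D$ is the term added by Daubechies, Defrise, and De Mol (2004). Passing to the limit in an inequality between function values, as in (9), is the usual argument for majorization-minimization (Razaviyayn, Hong, and Luo 2013). Averages of convex proximal maps have also been studied in product spaces (Wang and Bauschke 2010; Combettes 2022). Our contribution is to observe (5), which lets these ideas act directly on $f_1-f_2$.

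## A Nonconvergent Example

Zhong and Kwok define convergence in their theorem to mean $\|\mathbf x^{(t+1)}-\mathbf x^{(t)}\|\to0$, and then denote the limit by $\mathbf x^*$. Theorem 1 covers this limit whenever it exists. In this section, which the proof above does not use, we show that its existence does not follow from **A1**–**A3**. Hence, cluster points cannot be avoided. The example is a variant of the "Mexican hat" (Absil, Mahony, and Andrews 2005), on which spiraling discrete gradient iterates were exhibited by Besançon and Le (2026).

**Proposition 3** *There is a problem satisfying **A1**–**A3**, with a capped group-lasso regularizer, for which GD-PAN with some $\eta<1/L_\ell$ and some $\mathbf x^{(0)}$ has no limit.*

*Proof.* Let $d=2$, $K=1$ and $r_1(\mathbf x)=\min\{\|\mathbf x\|,\frac12\}$. In polar coordinates $(\rho,\theta)$, set $\ell=0$ for $\rho\le1$. For $\rho>1$, set

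$$\ell=e^{-s}\left(\tfrac54+\sin\psi\right)+\max\{\rho-2,0\}^2,\qquad s=\frac1{\rho-1},\quad\psi=\theta-s.$$

The first term, extended by zero, is smooth and has a bounded Hessian. The second is the squared distance to a disc. So **A1**–**A3** hold. Fix $\eta<\min\{1/L_\ell,1/4\}$. If $\|\mathbf u\|\ge1$, the proximal step at $\mathbf u$ returns $\mathbf u$. Indeed, $r_1=\frac12$ outside the disc of radius $\frac12$, and entering that disc costs at least $\frac1{8\eta}>\frac12$.

Let $b(\psi)=\frac54+\sin\psi+\cos\psi$. For $1<\rho\le2$,

$$\frac{\partial\ell}{\partial\rho}=s^2e^{-s}b(\psi),\qquad\frac{\partial\ell}{\partial\theta}=e^{-s}\cos\psi,$$

and these never vanish together. As $s\to\infty$, a gradient step has length $O(s^2e^{-s})=o(1/s)$. For large $s$, it therefore stays in $\rho>1$ and coincides with the GD-PAN step. Follow $\theta$ continuously along the step. The Hessian of $\psi$ is $O(s^3)$ there, so $\psi$ changes by

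$$-\eta e^{-s}\left(s^4b(\psi)+\frac{\cos\psi}{\rho^2}\right)+O(s^7e^{-2s})=-\eta s^4e^{-s}\big(b(\psi)+o(1)\big),$$

uniformly in $\psi$. This change tends to zero. It also points inward near both ends of $J=[-3\pi/4,0]$, because $b(-3\pi/4)<0<b(0)$. Hence, there is $s_0\ge1$ such that every step from a point with $s\ge s_0$ and $\psi\in J$ keeps $\rho>1$ and $\psi\in J$.

Start at a point with $\psi=0$ and $s$ so large that $\ell(\mathbf x^{(0)})<e^{-s_0}/4$. Gradient steps with $\eta<1/L_\ell$ do not increase $\ell$, and $\ell\ge e^{-s}/4$ for $\rho>1$. By induction, all the iterates have $s>s_0$ and $\psi\in J$.

Suppose that they converge. The limit is then a zero of $\nabla\ell$ with $1\le\rho\le2$, and so lies on the unit circle. Thus $s\to\infty$, and $\theta=\psi+s\to\infty$. This is impossible, since the angle converges along any polygonal path that converges to a nonzero point. ∎

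## Conclusion

In this paper, we gave a short proof of the convergence theorem for GD-PAN with a constant stepsize, under its original assumptions. On the tuple of proximal points, the algorithm linearizes one concave term of $f_1-f_2$ and minimizes the result exactly. The resulting inequality (7) shows that the steps vanish, and that every solution at every cluster point is directionally stationary.
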